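# Counting, Message Passing, and Perfect Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Computing the partition function of a graphical model is a basic problem which is usually approximated by message passing. Guarantees for these approximations are known only for scattered families of models. This article shows that perfect graphs, which make the linear programming relaxation of MAP estimation exact, also govern counting. On every perfect graph of bounded degree whose clique factor graph is locally tree-like, the Bethe approximation is asymptotically exact, uniformly over all weights and hence at all temperatures. In addition, the number of proper colorings of any perfect graph is at least an explicit function of its clique counts. This bound is exact on chordal graphs, contains Schrijver's bound for edge colorings, and characterizes perfection. Both results use the fact, also proved here, that the Kikuchi approximation is a lower bound for all weights exactly when the graph is perfect.

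## 1 INTRODUCTION

The partition function of a graphical model determines its likelihood and its marginal probabilities. In practice it is replaced by the Bethe or Kikuchi approximation, whose stationary points are the fixed points of ordinary or generalized belief propagation (Kikuchi, 1951; Yedidia et al., 2005). These approximations are exact on trees, but on loopy graphs they may err in either direction. The Bethe approximation is a lower bound for permanents (Schrijver, 1998; Gurvits, 2011) and for attractive binary models (Ruozzi, 2012). Its asymptotic exactness on locally tree-like graphs is known for Ising ferromagnets whose fields share a sign (Dembo & Montanari, 2010), for homogeneous two-spin models on regular bipartite graphs (Sly & Sun, 2014), and for matchings (Abért et al., 2016; Lelarge, 2017; Dong & Jain, 2026). For maximum a posteriori (MAP) estimation, a similar list of special cases has a common explanation. Each model converts into a nand Markov random field (NMRF) whose graph is perfect, so its clique linear program is integral (Jebara, 2009; Foulds et al., 2011; Weller & Jebara, 2013).

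This article carries that explanation from maximization to summation. Let $Z$ be the partition function of an NMRF with $n$ nodes and let $\hat Z$ be its Kikuchi approximation.

- The bound $\hat Z\le Z$ holds for all weights if and only if the graph is perfect (Theorem 2).
- A perfect graph with $f_k$ cliques of size $k$ has at least $\prod_i(q-i)^{e_i}$ proper $q$-colorings whenever $q$ is at least its clique number. Here $e_i=\sum_{k>i}(-1)^{k-1-i}\binom{k-1}{i}f_k$ (Theorem 3). This was known for bipartite graphs (Csikvári & Lin, 2017) and for edge colorings of regular bipartite graphs (Schrijver, 1998).
- If a perfect graph has maximum degree $\Delta$ and its clique factor graph has no cycle shorter than $2g$, then $0\le\log Z-\log\hat Z\le 5\Delta n\,g^{-1/3}\log g$ (Theorem 5). No regularity, uniqueness condition or bound on the weights is assumed.

The analytic tool behind Theorem 2 is borrowed. At an extremum of an entropy difference, the trace of the Hessian against the covariance matrix is compared with the dimension of a face. This argument is due to (OpenAI, 2026), where it is applied to perfect matchings and functions of single coordinates. Here it is applied to signed sums of clique entropies. The upper bound in Theorem 5 also needs the decomposition theorem for Berge graphs and a martingale argument.

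The remainder is arranged as follows. Section 2 reduces graphical models to NMRFs and Section 3 defines the Kikuchi approximation. Section 4 proves the lower bound and Section 5 counts colorings. Section 6 prunes a locally tree-like perfect graph down to two basic cases, and Section 7 shows that the approximation is accurate on both. Examples and a discussion close the article.

## 2 GRAPHICAL MODELS

An NMRF is a graph $G=(V,E)$ with $n$ nodes and weights $w\in\mathbb R^V$. Its states are the stable sets $S$, meaning the sets of pairwise nonadjacent nodes. A state has probability $e^{w(S)}/Z$, where $w(S)=\sum_{v\in S}w_v$ and
$$Z(G,w)=\sum_{S\text{ stable}}e^{w(S)}.$$

Any positive graphical model $\prod_{i=1}^N\psi_i(y_i)\prod_c\psi_c(y_c)$ can be put in this form. Scale each $\psi_c$ to have minimum 1. Create a node of weight $M+\log\psi_i(y_i)$ for every value of every variable. Create a node of weight $\log(\psi_c(y_c)-1)$ for every configuration with $\psi_c(y_c)>1$. Join two nodes when they disagree on some variable. This is the pruned NMRF of (Weller & Jebara, 2013), with weights adapted to summation.

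A stable set which assigns all $N$ variables consists of a configuration $y$ and any subset of the factor nodes that agree with $y$. Summing over those subsets gives $\prod_c\psi_c(y_c)$. Hence $e^{-MN}Z(G,w)$ tends to the partition function of the model as $M\to\infty$. All bounds below are uniform in $w$ and pass to this limit.

A graph is *perfect* if every induced subgraph has chromatic number equal to its clique number $\omega$. A *hole* is an induced cycle of length at least four, and a graph without holes is *chordal*. A *diamond* is $K_4$ minus an edge. A node is *simplicial* if its neighbors form a clique. The set $N[v]$ consists of $v$ and its neighbors. If $v$ is a node of a chordal graph and $N[v]\ne V$, then some simplicial node lies outside $N[v]$. In particular, every nonempty chordal graph has a simplicial node (Dirac, 1961).

## 3 KIKUCHI APPROXIMATIONS

Let $P$ be the convex hull of the incidence vectors of stable sets, and let
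$$Q=\{x\ge0:\ x(C)\le1\text{ for every clique }C\}.$$

**Theorem 1** *(Lovász, 1972; Chvátal, 1975) $P=Q$ if and only if $G$ is perfect.*

For $x\in P$, let $H(x)$ be the largest entropy of a distribution on stable sets with mean $x$. Then
$$\log Z=\max_{x\in P}\big(w^\top x+H(x)\big),\tag{1}$$
and the unique maximizer is the vector of true marginals.

Write $\varphi(t)=-t\log t$ and $h(t)=\varphi(t)+\varphi(1-t)$. A stable set contains at most one node of a clique $C$, so the entropy of its restriction to $C$ depends only on $x$:
$$H_C(x)=\sum_{v\in C}\varphi(x_v)+\varphi(1-x(C)).$$
For a function $f$ on cliques with $f(\emptyset)=0$, define
$$\langle f\rangle_G=\sum_C\sum_{D\subseteq C}(-1)^{|C\setminus D|}f(D)=\sum_Cc_Cf(C),\qquad c_C=\sum_{C'\supseteq C}(-1)^{|C'\setminus C|},\tag{2}$$
where all sums range over cliques. The Kikuchi entropy and partition function are
$$\hat H(x)=\sum_Cc_CH_C(x),\qquad \log\hat Z=\max_{x\in Q}\big(w^\top x+\hat H(x)\big).\tag{3}$$
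This is the approximation whose regions are the maximal cliques and their intersections. It is studied in (Van Houdt, 2017), which proves its exactness on chordal graphs.

**Lemma 1** *(a) If $U\subseteq V$, then $\langle f(\cdot\cap U)\rangle_G=\langle f\rangle_{G[U]}$.*

*(b) If $u$ is simplicial with neighborhood $K$, then $\langle f\rangle_G=\langle f\rangle_{G-u}+f(K\cup u)-f(K)$.*

*(c) Every maximal clique has $c_C=1$, and $\sum_{C\ni v}c_C=1$ for every node $v$.*

**Proof 1** For the function $f(\cdot\cap U)$, the inner sum in Equation 2 vanishes unless $C\subseteq U$. This gives (a). By Möbius inversion, the inner sums over all $C\subseteq K\cup u$ add up to $f(K\cup u)$, and those over all $C\subseteq K$ add up to $f(K)$. This gives (b). The first claim of (c) is immediate, and the second is (a) with $U=\{v\}$. ∎

By (a), setting the coordinates outside $U$ to zero turns $\hat H$ into the Kikuchi entropy of $G[U]$.

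If $G$ has no induced diamond, two maximal cliques share at most one node. Then $c_C=0$ for nonmaximal cliques with at least two nodes, and (c) gives
$$\hat H(x)=\sum_{K\text{ maximal}}H_K(x)-\sum_v(d_v-1)h(x_v),\tag{4}$$
where $d_v$ is the number of maximal cliques containing $v$. This is the Bethe entropy of the *clique factor graph*, which joins each node to the maximal cliques that contain it.

**Lemma 2** *Let $u$ be simplicial with neighborhood $K$. Obtain $w'$ from $w$ by subtracting $\log(1+e^{w_u})$ on $K$. Then $Z(G,w)=(1+e^{w_u})Z(G-u,w')$, and the same identity holds for $\hat Z$.*

**Proof 2** For $Z$, sum over the state of $u$. For $\hat Z$, put $s=1-x(K)$. By Lemma 1(b), the node $u$ adds $w_ux_u+s\,h(x_u/s)$ to the objective, subject only to $0\le x_u\le s$. The maximum of this expression is $s\log(1+e^{w_u})$. ∎

## 4 PERFECT GRAPHS

For a face $F$ of $P$ and a clique $C$, let $d_C(F)+1$ be the number of distinct sets $S\cap C$ as $S$ ranges over the stable sets in $F$. The next lemma turns inequalities between dimensions into inequalities between entropies. Its proof follows the covariance trace argument of (OpenAI, 2026).

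**Lemma 3** *Suppose that real numbers $a$ and $a_C$ satisfy $a\dim F+\sum_Ca_Cd_C(F)\ge0$ for every face $F$ of $P$. Then $\Psi=aH+\sum_Ca_CH_C$ is nonnegative on $P$.*

**Proof 3** The function $H$ is upper semicontinuous by compactness. It is also concave on a polytope, so it is continuous (Rockafellar, 1970, Theorem 10.2). Thus $\Psi$ is continuous, and it vanishes at the vertices of $P$.

Let $x$ lie in the relative interior of a face $F$ with $\dim F\ge1$. We use the standard facts on exponential families (Wainwright & Jordan, 2008, Chapter 3). The maximum entropy distribution with mean $x$ has full support on the stable sets in $F$. The range of its covariance $\Sigma$ is the direction space of $F$. On that space, $H|_F$ is smooth near $x$ with Hessian $-\Sigma^{-1}$.

For a function $\Phi$ that is smooth on $F$ near $x$, put $L\Phi=\operatorname{tr}(\Sigma\nabla^2\Phi(x))$, with derivatives taken along $F$. Then $LH=-\dim F$.

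The entropy $H_C$ is a sum of terms $\varphi(\ell)$, where $\ell$ ranges over the affine functions $x_v$ for $v\in C$ and $1-x(C)$. These functions sum to 1 and take values in $\{0,1\}$ on stable sets. Exactly $d_C(F)+1$ of them are positive at $x$, and the others vanish on $F$. For each positive one,
$$L\varphi(\ell)=-\frac{\operatorname{Var}\ell}{\ell(x)}=-(1-\ell(x)).$$
Summing gives $LH_C=-d_C(F)$. Therefore
$$L\Psi=-a\dim F-\sum_Ca_Cd_C(F)\le0.\tag{5}$$

For $\epsilon>0$, it follows that $L(\Psi-\epsilon\|x\|^2)\le-2\epsilon\operatorname{tr}\Sigma<0$. At a local minimum this quantity would be nonnegative. So $\Psi-\epsilon\|x\|^2$ attains its minimum over $P$ at a vertex, and $\Psi\ge-\epsilon n$. Let $\epsilon\to0$. ∎

Perfection supplies the required dimension inequality. For $x$ in the relative interior of $F$, let $U$ be the support of $x$. Let $\mathcal T(F)$ be the set of cliques $C\subseteq U$ with $x(C)=1$. Let $\delta(F)\ge0$ be the dimension of the space of linear dependencies among their incidence vectors.

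**Lemma 4** *If $G$ is perfect, then $\dim F-\sum_Cc_Cd_C(F)=\delta(F)$ for every face $F$.*

**Proof 4** By Theorem 1, $\dim F=|U|-|\mathcal T(F)|+\delta(F)$. Also, $d_C(F)$ equals $|C\cap U|-1$ if $x(C)=1$ and equals $|C\cap U|$ otherwise. It depends only on $C\cap U$, so Lemma 1(a) lets us compute the sum in $G[U]$.

Every member of $\mathcal T(F)$ is a maximal clique of $G[U]$, since adding a node of $U$ would violate a clique constraint. Lemma 1(c) now gives $\sum_Cc_Cd_C(F)=|U|-|\mathcal T(F)|$. ∎

**Theorem 2** *If $G$ is perfect, then $\hat H\le H$ on $P=Q$, and $\hat Z\le Z$ for all $w$. If $G$ is chordal, then $\hat Z=Z$. If $G$ is perfect but not chordal, then $\hat H<H$ in the interior of $P$, and $\hat Z<Z$ for all $w$. If $G$ is not perfect, then $\hat Z>Z$ for some $w$.*

**Proof 5** Lemmas 3 and 4 give $H-\hat H\ge0$, and Equations 1 and 3 then give $\hat Z\le Z$. For chordal graphs, apply Lemma 2 repeatedly.

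Suppose $G$ is perfect and has a hole, which must be even. In the interior of $P$ no clique is tight, so Equation 5 and Lemma 4 give $L(H-\hat H)=0$. The operator $L$ is locally uniformly elliptic there. By the strong maximum principle (Gilbarg & Trudinger, 2001, Theorem 3.5), an interior zero of $H-\hat H$ would force $H=\hat H$ throughout $P$. However, the point equal to $1/2$ on the hole and 0 elsewhere has $H=\log2$ and $\hat H=0$. So there is no interior zero.

If $\hat Z=Z$, a maximizer in Equation 3 also maximizes Equation 1 and is a zero of $H-\hat H$. It is then the vector of true marginals, which is interior. Hence $\hat Z<Z$.

Finally, if $G$ is not perfect, choose $w$ with $\max_Qw^\top x>\max_Pw^\top x$. Both entropies are bounded, so a large multiple of $w$ has $\hat Z>Z$. ∎

Thus every point of $Q$, including every fixed point of generalized belief propagation, certifies a lower bound on the partition function of a perfect NMRF. Dividing by a large multiplier of $w$ recovers the exactness of the linear program for MAP estimation.

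## 5 COLORINGS

Perfection says that an optimal coloring exists. The next theorem says how many there must be. Let $\operatorname{col}(G,q)$ be the number of proper colorings with $q$ labeled colors, and write $(q)_k=q(q-1)\cdots(q-k+1)$. For an integer $q\ge\omega(G)$, define the positive number
$$R(G,q)=\prod_C\big((q)_{|C|}\big)^{c_C}=\prod_{i=0}^{\omega(G)-1}(q-i)^{e_i},\qquad e_i=\sum_{k>i}(-1)^{k-1-i}\binom{k-1}{i}f_k,$$
where $f_k$ is the number of cliques of size $k$. The two expressions agree by Equation 2 and the identity $\sum_{j>i}(-1)^{k-j}\binom kj=(-1)^{k-1-i}\binom{k-1}{i}$.

**Theorem 3** *If $G$ is perfect and $q\ge\omega(G)$ is an integer, then*
$$\operatorname{col}(G,q)\ge R(G,q).$$
*Equality holds if $G$ is chordal. The inequality is strict if $G$ is not chordal and $q>\omega(G)$. Conversely, a graph is perfect if all its induced subgraphs satisfy the inequality.*

**Proof 6** Use induction on $q$. If $q=0$, the graph is empty and both sides equal 1.

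Otherwise the constant vector $x=1/q$ lies in $Q=P$. Let $S$ be a random stable set with mean $x$ and entropy $H(x)$. It meets each clique of size $k$ with probability $k/q$. In particular, it always meets every clique of size $q$, so $\omega(G-S)\le q-1$.

Classify the colorings by their first color class and keep only the classes in the support of $S$. The induction hypothesis and Jensen's inequality give
$$\log\operatorname{col}(G,q)\ge H(x)+\mathbb E\log R(G-S,q-1).$$
By Theorem 2 and Lemma 1(a), the right side is at least
$$\sum_Cc_C\Big(H_C(x)+\mathbb E\log(q-1)_{|C\setminus S|}\Big).$$

Consider a uniformly random injection from $C$ to the $q$ colors. The set of nodes receiving the first color has the same distribution as $S\cap C$. Given this set, there are $(q-1)_{|C\setminus S|}$ equally likely completions. By the chain rule for entropy, the bracket equals $\log(q)_{|C|}$. This completes the induction.

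If $q>\omega(G)$, then $x$ is interior, so the inequality is strict for nonchordal $G$ by Theorem 2. Adding a simplicial node with $k$ neighbors multiplies both $\operatorname{col}$ and $R$ by $q-k$, the latter by Lemma 1(b). This gives equality for chordal graphs. The converse follows from $R>0$ at $q=\omega$. ∎

For a triangle-free graph, $R=q^n(1-1/q)^{|E|}$, which is the bipartite bound of (Csikvári & Lin, 2017). For the line graph of a $k$-regular bipartite graph with $2m$ vertices and $q=k$, we get $R=(k!^2/k^k)^m$, the bound of (Schrijver, 1998). The theorem applies equally to all other perfect graphs. For instance, it bounds the number of partitions of a poset into $q$ labeled, possibly empty chains in terms of its numbers of antichains.

## 6 PRUNING NMRFs

We now turn to upper bounds. Define the worst-case error
$$\Gamma(G)=\sup_w\log\frac{Z(G,w)}{\hat Z(G,w)}.$$

**Lemma 5** *The quantity $\Gamma$ is additive over connected components and is unchanged by deleting a simplicial node. For every node $v$, $\Gamma(G)\le\Gamma(G-v)+\log2$.*

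**Proof 7** Both partition functions are multiplicative over components, and the second claim is Lemma 2. Sending weights to $-\infty$ shows that $\Gamma$ cannot increase on passing to an induced subgraph. Now
$$Z(G)=Z(G-v)+e^{w_v}Z(G-N[v]).$$
Restricting Equation 3 to $x_v=0$ or to $x_v=1$ shows that $\hat Z(G)$ is at least each of $\hat Z(G-v)$ and $e^{w_v}\hat Z(G-N[v])$. Each of the two terms of $Z(G)$ is therefore at most $e^{\Gamma(G-v)}\hat Z(G)$. ∎

**Definition 1 (Tree-like)** *For an integer $g\ge5$, a graph is $g$-tree-like if it has no induced diamond and no hole shorter than $g$.*

This property passes to induced subgraphs. It is equivalent to the clique factor graph having no cycle shorter than $2g$. Indeed, a diamond gives a cycle of length four in the factor graph. In the absence of diamonds, shortest cycles of the factor graph correspond to shortest holes. On such graphs, $\hat Z$ is the Bethe approximation of Equation 4.

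We need the decomposition theorem for *Berge* graphs, which are the graphs with no odd hole and no odd hole in the complement. Perfect graphs are Berge.

A *skew partition* is a partition $(A,B)$ of the nodes such that $G[A]$ and the complement of $G[B]$ are disconnected. A *proper 2-join* is a partition $(X_1,X_2)$ with disjoint nonempty sets $A_i,B_i\subseteq X_i$ such that:

- the edges between $X_1$ and $X_2$ are exactly all pairs between $A_1$ and $A_2$ and all pairs between $B_1$ and $B_2$;
- every component of $G[X_i]$ meets both $A_i$ and $B_i$;
- if $|A_i|=|B_i|=1$ and $G[X_i]$ is a path between these two nodes, then it has odd length at least 3.

**Theorem 4** *(Chudnovsky et al., 2006; Chudnovsky, 2006) If $G$ is Berge, then $G$ or its complement is bipartite, is the line graph of a bipartite graph, or has a proper 2-join; or $G$ is a double split graph; or $G$ has a skew partition.*

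The only property of double split graphs used here is that they contain a hole of length four.

Fix $\Delta\ge2$ and $g\ge16\Delta^2$, and put $m=\lfloor\sqrt g/2\rfloor$. A *cheap cut* is a set $Y$ of at most $4\Delta$ nodes such that $V\setminus Y$ splits into two sets, each of size at least $m$, with no edge between them.

**Lemma 6** *Let $G$ be a nonempty, connected, perfect, $g$-tree-like graph with maximum degree at most $\Delta$. Suppose $G$ has no simplicial node and no cheap cut. Then $G$ is bipartite, or each of its nodes lies in at most two maximal cliques.*

**Proof 8** Since $G$ has no simplicial node, it has a hole, and so $n\ge g$. No path consists of $m$ nodes of degree two, since its at most two outside neighbors would form a cheap cut. Put $g^*=g/m$ and note that $g^*\ge m+4\Delta+3$.

*Shortening paths.* While there are adjacent nodes $p,p'$ of degree two, delete them and join their other neighbors $a,b$ by an edge. We check that the current graph always remains connected, Berge and free of diamonds and simplicial nodes, with no hole shorter than $g^*$.

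The nodes $a$ and $b$ are distinct because $p$ is not simplicial. They are nonadjacent and have no common neighbor because there is no hole of length four or five. So the new edge lies in no triangle, and no diamond or simplicial node is created. Degrees are unchanged.

Every edge of the current graph stands for an odd path of $G$ whose interior nodes have degree two. Such a path has length at most $m$. Every hole therefore expands to a hole of $G$ that has the same parity and is at most $m$ times as long. So holes are even and have length at least $g^*$. The complement of a hole of length at least six contains a hole of length four, and a hole of length five is self-complementary. Hence the graph stays Berge.

Let $G^*$ be the final graph. A cheap cut of $G^*$ would give one of $G$, by returning the deleted nodes of each edge to the side of one of its ends outside the cut, if there is such an end, and to either side otherwise. Both conclusions of the lemma pass from $G^*$ to $G$. In a line graph of a bipartite graph, each node lies in at most two maximal cliques. It thus suffices to exclude the other outcomes of Theorem 4 for $G^*$.

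*Dense outcomes.* The graph $G^*$ has a hole of length at least $g^*\ge7$. Its complement therefore contains a triangle and an induced diamond, and is neither bipartite nor the line graph of a bipartite graph. Having no hole of length four, $G^*$ is not a double split graph. If the complement had a proper 2-join, a node of $A_1$ and a node of $B_1$ would together be adjacent in $G^*$ to all of $X_2$. Then $|X_2|\le2\Delta$ and likewise $|X_1|\le2\Delta$, contrary to $g^*>4\Delta$.

*Skew partitions.* Here $B$ splits into two nonempty sets with all edges between them. One of these is a clique, as there is no hole of length four. So $B\subseteq N[v]$ for some $v\in B$, and $|B|\le\Delta+1$.

Let $W$ be a component of $G^*-B$. If $W\subseteq N[v]$, every $u\in W$ has $N[u]\subseteq N[v]$ and is simplicial, because there is no diamond. So $W\not\subseteq N[v]$. If $G^*[W\cup N[v]]$ were chordal, it would have a simplicial node in $W\setminus N[v]$. That node would be simplicial in $G^*$. Hence this subgraph has a hole, and $|W|\ge g^*-\Delta-1\ge m$. This holds for every component, so $B$ is a cheap cut, a contradiction.

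*Proper 2-joins.* Choose $a\in A_2$ and $b\in B_2$, and let $J=G^*[X_1\cup\{a,b\}]$. This graph is connected.

We claim that no $u\in X_1$ is simplicial in $J$. This is clear if $u\notin A_1\cup B_1$, so suppose by symmetry that $u\in A_1$. A neighbor of $u$ in $X_1\setminus A_1$ is nonadjacent to $a$, which proves the claim in that case. Otherwise $u$ has a neighbor in $A_1$, since its component meets $B_1$. Then $A_2$ is a clique, as there is no diamond. So a nonadjacent pair of neighbors of $u$ in $G^*$ lies within $A_1$, and the claim follows.

Suppose that $J$ is chordal. In a connected chordal graph without diamonds, a node that is not a cut node is simplicial. Thus only $a$ and $b$ can fail to be cut nodes, which forces $J$ to be a path from $a$ to $b$. By the definition of a proper 2-join, $G^*[X_1]$ is then a path of length at least 3. It contains two adjacent nodes of degree two in $G^*$, which is impossible.

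Hence $J$ has a hole and $|X_1|\ge g^*-2$. The same holds for $X_2$. Each of $A_1,B_1,A_2,B_2$ has at most $\Delta$ nodes, so their union is a cheap cut, a contradiction. ∎

## 7 MESSAGE PASSING

It remains to bound the error of the Bethe approximation in the two basic cases. The first follows from Lemma 3 with the sign of $H$ reversed.

**Lemma 7** *If $G$ is perfect and $g$-tree-like, and each node lies in at most two maximal cliques, then $\Gamma(G)\le(n\log2)/g$.*

**Proof 9** Fix a face $F$ with support $U$. The members of $\mathcal T(F)$ are maximal cliques of $G[U]$, and each node lies in at most two of them. Group them into components, linking two cliques when they intersect.

A linear dependency has opposite coefficients on intersecting cliques. It vanishes on any clique having a node that lies in no other member. So each component contributes at most 1 to $\delta(F)$, and it contributes only if each of its nodes lies in two of its cliques.

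In that case each of its cliques has at least two nodes, so the component contains a cycle of the factor graph of $G[U]$. It therefore covers at least $g$ nodes. These nodes have $0<x_v<1$ in the relative interior of $F$, that is, $d_{\{v\}}(F)=1$. Thus
$$\delta(F)\le\frac1g\sum_vd_{\{v\}}(F).$$
Lemmas 3 and 4 give $H-\hat H\le\frac1g\sum_vh(x_v)\le(n\log2)/g$. Evaluate Equation 3 at the true marginals to conclude. ∎

No such pointwise bound holds for bipartite graphs, where $H-\hat H$ can be of order $n$ at a mixture of two phases. The next proof first selects a phase with a small field. It then reveals the variables one at a time, a device familiar from (Montanari, 2008).

**Lemma 8** *If $G$ is bipartite and $g$-tree-like with $g\ge8$ and maximum degree at most $\Delta\ge1$, then $\Gamma(G)\le4\Delta n\,g^{-1/3}\log g$.*

**Proof 10** Put $\eta=g^{-1/3}\le1/2$ and $r=\lceil g/2\rceil$. Call two nodes *far* if their distance is at least $r$. Let $A,B$ be the sides of $G$. Encode a stable set $S$ by $Y_a=1_{a\in S}$ for $a\in A$ and $Y_b=1_{b\notin S}$ for $b\in B$. The constraints become $Y_a\le Y_b$ on edges, so the states form a sublattice of $\{0,1\}^V$.

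*Selecting a phase.* Let $T=\sum_uY_u$. Add $t$ to the weights on $A$ and subtract $t$ on $B$. Then $\frac d{dt}\mathbb E\,T=\operatorname{Var}T$ and $0\le T\le n$, so some $t\in[0,\eta]$ satisfies
$$\operatorname{Var}T\le n/\eta.\tag{6}$$
Use these weights from now on, and let $x$ be the true marginals. The change moves each of $\log Z$ and $\log\hat Z$ by at most $\eta n$. So the original error is at most $2\eta n+H(x)-\hat H(x)$.

*Reducing to information between far nodes.* Order the nodes $v_1,\dots,v_n$, and define the conditional mutual information
$$I_i(C)=I(Y_C;Y_{v_i}\mid Y_{v_1},\dots,Y_{v_{i-1}}).$$
The chain rule gives $H(x)=\sum_iI_i(v_i)$ and $H_C(x)=\sum_iI_i(C)$. Also, $I_i(e)\ge I_i(u)$ whenever $u$ is an end of an edge $e$.

Assign each edge in the component of $v_i$ to its end nearer to $v_i$. The node $v_i$ receives $\deg v_i$ edges. Since there is no cycle shorter than $g$, every other node $u$ that is not far from $v_i$ receives $\deg u-1$ edges. Hence
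$$\sum_eI_i(e)-\sum_u(\deg u-1)I_i(u)\ge I_i(v_i)-\Delta\sum_{u\text{ far from }v_i}I_i(u).$$
Summing over $i$ and using Equation 4 gives
$$H(x)-\hat H(x)\le\Delta\sum_u\ \sum_{i:\,v_i\text{ far from }u}I_i(u).\tag{7}$$

*Bounding the influence of far nodes.* Let $p_u^i=\mathbb E[Y_u\mid Y_{v_1},\dots,Y_{v_i}]$ and $\xi_u^i=p_u^i-p_u^{i-1}$. Fix $i$ and the values of the earlier variables, and suppose that these do not determine $Y_{v_i}$. Let $\gamma_u$ be the conditional mean of $Y_u$ given $Y_{v_i}=1$ minus its conditional mean given $Y_{v_i}=0$. Then
$$\xi_u^i=(Y_{v_i}-p_{v_i}^{i-1})\gamma_u.$$

The distribution is log-linear on a sublattice. Its two conditional versions can therefore be coupled so that the first dominates the second coordinatewise (Holley, 1974). In particular, $\gamma\ge0$.

Let $u$ be far from $v_i$. For $1\le j\le r$, let $S_j$ be the set of nodes at distance $j$ from $v_i$. Given $Y_{S_j}$ and the earlier variables, $Y_u$ is independent of $Y_{v_i}$. So $\gamma_u$ is at most the probability that the coupled states differ on $S_j$, which is at most $\sum_{s\in S_j}\gamma_s$. Averaging over $j$ gives $\gamma_u\le\frac1r\sum_s\gamma_s$. Therefore
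$$\sum_{u\text{ far from }v_i}(\xi_u^i)^2\le\frac1r\Big(\sum_u\xi_u^i\Big)^2.$$
This also holds when $Y_{v_i}$ is determined, since both sides then vanish. The sums $\sum_u\xi_u^i$ are the martingale increments of $T$. Equation 6 now gives
$$\sum_u\ \sum_{i:\,v_i\text{ far from }u}\mathbb E(\xi_u^i)^2\le\frac n{\eta r}.\tag{8}$$

*From influence to information.* The quantity $I_i(u)$ is the expected Kullback–Leibler divergence of $\mathrm{Bernoulli}(p_u^i)$ from $\mathrm{Bernoulli}(p_u^{i-1})$. Let $\tau$ be the first $i\ge0$ with $p_u^i\notin[\eta,1-\eta]$. It exists because $p_u^n\in\{0,1\}$.

For $i\le\tau$, the divergence is at most
$$\frac{(\xi_u^i)^2}{p_u^{i-1}(1-p_u^{i-1})}\le\frac{2(\xi_u^i)^2}\eta.$$
The divergences of all steps after $\tau$ have total expectation $\mathbb E\,h(p_u^\tau)\le h(\eta)$. Equations 7 and 8 thus give
$$H(x)-\hat H(x)\le\Delta n\Big(\frac2{\eta^2r}+h(\eta)\Big)\le\Delta n\,g^{-1/3}\Big(5+\tfrac13\log g\Big).$$
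Adding $2\eta n$ and using $g\ge8$ proves the lemma. ∎

**Theorem 5** *Let $G$ be a perfect, $g$-tree-like graph with $n$ nodes and maximum degree at most $\Delta$. For all weights $w$,*
$$0\le\log Z(G,w)-\log\hat Z(G,w)\le5\Delta n\,g^{-1/3}\log g.$$

**Proof 11** The lower bound is Theorem 2. If $\Delta\le1$, the graph is chordal. If $g<16\Delta^2$, the upper bound follows from $\Gamma(G)\le n\log2$, a consequence of Lemma 5.

Otherwise let $m$ be as in Section 6 and put $\beta=4\Delta g^{-1/3}\log g$. We show by induction on $n$ that
$$\Gamma(G)\le\beta n+4\Delta\log2\cdot\max(0,\,n/m-1).\tag{9}$$
The empty graph satisfies this. If $G$ is disconnected or has a simplicial node, Equation 9 follows from Lemma 5 and the induction hypothesis.

If $G$ has a cheap cut with sides of sizes $n_1,n_2\ge m$, Lemma 5 and the induction hypothesis give
$$\Gamma(G)\le\beta n+4\Delta\log2\cdot\Big(1+\frac{n_1}m-1+\frac{n_2}m-1\Big),$$
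which implies Equation 9. In the remaining case, Lemmas 6, 7 and 8 give $\Gamma(G)\le\beta n$.

Finally, $g\ge64$, so $m\ge\frac38\sqrt g$ and $(4\log2)/m\le g^{-1/3}\log g$. ∎

By Lemma 5, the same upper bound holds with an extra $k\log2$ if $G$ becomes $g$-tree-like after deleting $k$ nodes. So the error is $o(n)$ along any sequence of perfect graphs of bounded degree whose clique factor graphs have $o(n)$ cycles of each fixed length.

The beliefs also have a meaning. A maximizer $\hat x$ in Equation 3 lies in $P$. The maximum entropy distribution with these marginals has divergence $\log Z-w^\top\hat x-H(\hat x)\le\log Z-\log\hat Z$ from the true distribution.

**Corollary 1** *Consider a positive attractive binary pairwise model on a graph with $N$ vertices, maximum degree $\Delta$ and girth at least $g\ge5$. For arbitrary couplings and arbitrary fields of either sign, the Bethe approximation of the log partition function has error $O(\Delta^2Ng^{-1/3}\log g)$.*

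**Proof 12** After moving unary terms to the vertices, each edge potential has the form $1+\lambda y_iy_j$ with $\lambda\ge0$. Discard the edges with $\lambda=0$. The NMRF of Section 2 then has one node per edge, adjacent to the nodes for $y_i=0$ and $y_j=0$. It is bipartite and $g$-tree-like, with $O(\Delta N)$ nodes and degree at most $\Delta+1$.

As $M\to\infty$, Equation 3 becomes restricted to points where the two nodes of each variable have total mass 1. An edge node is an auxiliary bit $z\le y_i,y_j$. Its contribution to $\hat H$ is the entropy of $(y_i,z)$ plus that of $(z,y_j)$ minus that of $z$. This is the largest entropy of a joint distribution with those two pair marginals.

Maximizing over the mean of $z$ with weight $\log\lambda$ therefore gives the maximum, over distributions of $(y_i,y_j)$ with the given marginals, of their entropy plus $\mathbb E\log(1+\lambda y_iy_j)$. This is the Bethe edge term. The remaining entropy terms are $1-\deg i$ times the entropy of each $y_i$. So $e^{-MN}\hat Z$ tends to the Bethe partition function of the model, and Theorem 5 applies. ∎

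## 8 EXAMPLES

For a $K_4$-free graph with $t$ triangles, $R(G,3)=3^n(2/3)^{|E|}(3/4)^t$. The following values can be checked by hand.

| Graph | Perfect | $R(G,3)$ | $\operatorname{col}(G,3)$ |
|---|---|---|---|
| Diamond | yes, chordal | 6 | 6 |
| Six-cycle | yes | 64 | 66 |
| Triangular prism | yes | 32/3 | 12 |
| Line graph of $K_{3,3}$ | yes | 64/27 | 12 |
| Five-cycle | no | 32 | 30 |

Perfection cannot be dropped from Theorem 5. There are regular graphs of fixed degree and arbitrarily large girth whose stable sets have size at most $(1/2-c)n$ for a fixed $c>0$ (Bollobás, 1981). The constant vector $1/2$ lies in $Q$ for these graphs. At a large uniform weight, $\log\hat Z$ then exceeds $\log Z$ by a positive multiple of $n$.

## 9 DISCUSSION

Perfect graphs were shown to govern summation as well as maximization. They are exactly the graphs on which the Kikuchi approximation is always a lower bound, and they satisfy a counting version of their defining coloring property. When they are also locally tree-like and of bounded degree, the Bethe approximation is asymptotically exact at every temperature.

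Several limits should be kept in mind. Theorem 5 concerns the global maximum of the Bethe objective, and it does not assert that belief propagation converges to it. Its rate is unlikely to be optimal, and sharp constants are known for permanents (Dong & Jain, 2026). Theorem 2 does not cover all the higher-order log-supermodular factors of (Ruozzi, 2012), and Equation 3 can have exponentially many terms when degrees are unbounded.

The main question left open is whether diamonds can be allowed in Theorem 5. We conjecture that the Kikuchi approximation is asymptotically exact on all perfect graphs of bounded degree without short holes.
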